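# Near-Optimal Schedules for Networked Information Aggregation on Every Communication Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the networked learning model of Kearns, Roth, and Ryu, each agent fits a linear predictor from its own features and its parents' predictions, and forwards only the result. Bateni et al. showed that $M$ parties speaking in cyclic order have worst-case excess error $\Theta(M^2/D)$ after $D\ge M^2$ steps. We ask what the best order achieves when it is fixed before the distribution, and predictions travel only along the edges of a graph $G$.

The answer is governed by a packing number, $\tau(G)=\max_U |U|\operatorname{sep}(U)^2$, where $\operatorname{sep}(U)$ is the least distance between two vertices of $U$. Every order has worst-case error $\Omega(\min\{1,\tau(G)/D\})$. An explicit order has error $M^{o(1)}\tau(G)/D$ once $D$ exceeds a polynomial in $M$. The dependence on $M$ is thus quadratic on a ring and nearly linear on a square grid.

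On the complete graph the upper bound holds at every depth, so near-linear depth suffices with no change to the agents or their messages. This settles, up to a factor $d^{o(1)}$, the open problem of Bateni et al. on oblivious one-parent networks with $d$ features. For that problem we also prove the rate $\Theta(d/D)$ at polynomially large depth, and show that constant error persists to depth $\Omega(d\log\log d)$.

## 1 Introduction

A multi-agent system has to decide who speaks next. Its parties hold different parts of the data, each hands a short conclusion to another, and every hand-off costs a trained model or a model call. The speaking order is often fixed before any data is seen, and some pairs of parties may be unable to communicate. We study how much a good order can save.

We use the model of Kearns, Roth, and Ryu [KRR26]. Along a path of agents, each agent runs least squares on its own features together with its predecessor's prediction. Its *excess error* is its mean squared error minus that of the best linear predictor on all features. Bateni, Hadizadeh, Hajiaghayi, JafariRaviz, and Taherijam [BHH+26a] determined the worst case for *$M$-covered* paths, in which any $M$ consecutive agents see all features between them. The error can stay constant until depth $M^2$, and then decays as $\Theta(M^2/D)$. In their hard instance, $M$ parties take turns cyclically.

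This leaves open whether the quadratic cost comes from passing predictions or from the order. Coverage cannot decide the matter, since for disjoint feature sets the cyclic order already has the best possible coverage. In later work [BHH+26b], the same authors let an *oblivious designer* choose which of $d$ features each agent sees, after which an adversary chooses the distribution. With one parent per agent, they placed the optimal error between $\Omega(1/D)$ and $O(d^2/D)$ and asked for the dependence on $d$.

We answer this question as a special case of a more general one. There are $M\ge3$ parties at the vertices of a connected undirected graph $G$, and each holds a set of features. A *schedule* is a walk on $G$, and each visit is a new agent that sees the features of the visited party. The problem of [BHH+26b] is the complete graph with one feature per party.

### 1.1 Our Contributions

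As in [BHH+26b], an instance is *normalized* if every feature has second moment at most $1$ and the global predictor has coefficient $\ell_1$ norm at most $1$. We write $E_D$ for the excess error at depth $D$. Define

$$\tau(G)=\max_{|U|\ge2}\ |U|\cdot\operatorname{sep}(U)^2,\qquad \operatorname{sep}(U)=\min_{u\ne v\in U}\operatorname{dist}_G(u,v),$$

where $U$ ranges over sets of vertices. Always $\tau(G)\ge M$. Table 1 compares our bounds with the earlier ones.

| Setting | Regime | Previous bound | This work |
|---|---|---|---|
| Any connected graph | $D\ge \operatorname{poly}(M)$ | $O(M^2/D)$ [BHH+26a] | $M^{o(1)}\tau(G)/D$ |
| | $D\ge\tau(G)$ | $\Omega(1/D)$ [BHH+26b] | $\Omega(\tau(G)/D)$ |
| Complete graph, one feature per party | All $D$ | $O(d^2/D)$ [BHH+26a] | $d^{1+o(1)}/D$ |
| | $D\ge d$ | $\Omega(1/D)$ [BHH+26b] | $\Omega(d/D)$ |
| | $D\ge \operatorname{poly}(d)$ | – | $\Theta(d/D)$ |
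| | $D\le\frac16 d\log\log d$ | – | $\Omega(1)$ |

*Table 1: Worst-case excess error of the best fixed schedule. Logarithms are base 2.*

#### 1.1.1 General Graphs

Our main result is a schedule that depends only on the graph. The parties may hold any number of features, and their feature sets may overlap.

**Theorem 1 (Upper bound).** *There is an absolute constant $C$ such that the following holds with $\Lambda=2^{C\sqrt{\log M}}$. Every connected graph $G$ has a periodic schedule, computable in polynomial time, such that on every normalized instance*

$$E_D\le\Lambda\,\frac{\tau(G)}{D}\qquad\text{for all } D\ge\Lambda\operatorname{diam}(G)^2\,\tau(G).$$

*Proof Sketch.* As in [KRR26], the error is small if all parties make nearly the same prediction. Over $n$ steps that reduce the error by $e$, the prediction can move by as much as $\sqrt{ne}$. We need a schedule that avoids this factor $n$.

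Suppose first that agents kept the coefficient of the incoming prediction at $1$. Each step would then project the residual orthogonally. A palindromic product of projections is a positive semidefinite contraction, so it would move the prediction by at most $\sqrt e$, whatever its length. This controls only the endpoints of the palindrome. We therefore nest palindromes so that every party is reached after $M^{o(1)}$ complete ones. A route of length $\rho$ in $G$ is crossed about $\rho$ times, so that one crossing is cheap. Its cost $\rho^2$ gives rise to $\tau(G)$.

The actual agents refit the incoming coefficient. The update is then nonlinear, and we have no a priori control on the product of these coefficients along a sweep. Our main lemma obtains this control from *earlier* executions of the same sweep, made when the error was larger. Each level of nesting uses up one earlier execution. ∎

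On the complete graph, $\tau(G)=M$ and $\operatorname{diam}(G)=1$. Since $E_D\le1$, the restriction on $D$ disappears.

**Corollary 1 (Near-linear depth).** *On the complete graph, one fixed schedule has $E_D\le 2^{O(\sqrt{\log M})}M/D$ on every normalized instance and at every depth.*

No schedule does substantially better on any graph.

**Theorem 2 (Lower bound).** *There is an absolute constant $c>0$ such that, for every connected graph $G$, every schedule, and every $D$, some normalized Gaussian instance with one feature per party has*

$$E_D\ge c\,\min\{1,\ \tau(G)/D\}.$$

A ring has $\tau=\Theta(M^2)$, so there the rate of [BHH+26a] is unavoidable for every walk. A $w\times\ell$ grid with $w\le\ell$ has $\tau=\Theta(\ell^2)$. Thus every exponent of $M$ between $1$ and $2$ occurs, and at large depth a square grid is nearly as good as the complete graph.

#### 1.1.2 One Feature per Agent

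In the setting of [BHH+26b], we can remove the factor $\Lambda$ at large depth.

**Theorem 3 (Exact rate at large depth).** *There is an absolute constant $C$ such that, on the complete graph with $d$ parties holding one feature each, some periodic schedule has $E_D\le Cd/D$ on every normalized instance for all $D\ge Cd^{19}$.*

The same bound cannot hold at every depth.

**Theorem 4 (Linear depth is not enough).** *There is an absolute constant $c>0$ such that, for all large $d$, every schedule of $d$ parties, and every $D\le\frac16d\log\log d$, some normalized Gaussian instance with one feature per party has $E_D\ge c$.*

All four theorems carry over to Gaussian logistic classification (Section 6). Our bounds are asymptotic, and their constants are large. We do not determine the best subpolynomial factor, or the rate below the depth threshold of Theorem 1 on graphs of large diameter.

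### 1.2 Additional Related Work

**Networked aggregation.** Pal [Pal26] sharpens the original lower bound for cyclic allocations. Bateni et al. study classification [BHH+26c] and finite samples [BHH+26d]. The closest work is [BHH+26b]. It shows that a designer who knows the distribution attains $\Theta(1/D)$ on a path. It also shows that two parents per agent allow exact aggregation with $\Theta(d^2)$ agents. Our lower bounds use its planar description of least squares, and the idea from [BHH+26a] of letting nearly parallel features change slowly.

**Update orders in iterative methods.** Fixing the incoming coefficient at $1$ turns the protocol into coordinate descent. Random orders are fast there [SV09, LL10]. Sun and Ye [SY21] show that the cyclic order can be quadratically slower, and Xiao, Xiao, and Sun [XXS19] show the same for a forward sweep followed by a backward sweep. The positivity of such symmetric sweeps is classical. Inequalities that bound displacement by loss of norm for products of projections go back to Sakai [Sak95]. The guarantees for random orders fix the instance first, whereas our adversary sees the order.

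**Nested reversal.** Running a computation forward and backward recursively is the idea behind Bennett's reversible simulation [Ben89], where an overhead of the form $2^{O(\sqrt{\log n})}$ also appears [Kni95].

## 2 Preliminaries

### 2.1 Model and Schedules

The features $x_1,\dots,x_d$ and the label $Y$ have finite second moments. We use the inner product $\langle U,W\rangle=\mathbb E[UW]$. Party $k\in[M]$ holds features with span $V_k$, and every feature is held by some party. The global predictor $f^\star=\sum_\ell w_\ell x_\ell$ is the projection of $Y$ onto the span of all features.

A schedule is a word $i_1i_2\cdots$ over $[M]$ whose consecutive letters are equal or adjacent in $G$. Set $f_0=0$, and let $f_t$ be the projection of $Y$ onto $V_{i_t}+\operatorname{span}\{f_{t-1}\}$. An immediately repeated letter does not change the prediction. Put $r_t=f^\star-f_t$, so that $E_t=\|r_t\|^2$. On a normalized instance, $E_0\le1$.

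The *drop* of a time interval $(s,t]$ is $E_s-E_t$, and its *displacement* is $\|f_t-f_s\|$.

### 2.2 Regression Facts Used Later

By least-squares orthogonality [KRR26], $r_t$ is orthogonal to $V_{i_t}$, $f_{t-1}$, and $f_t$. Hence

$$\langle f^\star,r_t\rangle=E_t,\qquad \|f_t-f_{t-1}\|^2=E_{t-1}-E_t. \tag{1}$$

In particular, the error never increases. By Cauchy–Schwarz, an interval of $n$ steps with drop $e$ has displacement at most $\sqrt{ne}$.

We compare two times through $J(t,u)=\langle f_t,r_u\rangle$. By (1), this equals $E_u-\langle r_t,r_u\rangle$. Therefore

$$J(t,u)=\tfrac12\big(\|f_t-f_u\|^2+E_u-E_t\big),\qquad J(t,u)=J(u,t)+E_u-E_t. \tag{2}$$

Substituting $r_u=r_s+f_s-f_u$ also gives

$$J(t,u)-J(s,u)=J(t,s)+\langle f_t-f_s,\ f_s-f_u\rangle. \tag{3}$$

The next lemma is the argument of [KRR26] that agreement implies accuracy.

**Lemma 1.** *On a normalized instance, suppose each party $k$ speaks at some time $t_k$ with $\|f_{t_k}-f_s\|\le\sigma$. Then $E_s\le\sigma$.*

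*Proof.* If party $k$ holds $x_\ell$, then $|\langle x_\ell,r_s\rangle|=|\langle x_\ell,r_s-r_{t_k}\rangle|\le\sigma$. Now use $E_s=\sum_\ell w_\ell\langle x_\ell,r_s\rangle$. ∎

We also need an elementary recurrence, proved in Appendix A.

**Lemma 2.** *Let $1\ge\epsilon_0\ge\epsilon_1\ge\dots\ge0$ satisfy $\epsilon_n^2\le\beta(\epsilon_{n-1}-\epsilon_n)$ for some $\beta>0$. Then $\epsilon_n\le4\beta/n$ for all $n\ge\max\{1,2\lceil\log(1/\beta)\rceil\}$.*

## 3 The Upper Bound

We first state the main lemma on nested palindromes. We then build the schedule, derive Theorem 1, and finally prove the lemma.

### 3.1 Folded Words

**Definition 1.** A single letter is a *folded word* of height $0$. If $W_1,\dots,W_n$ are folded words, then so is

$$[W_1,\dots,W_n]:=W_1\cdots W_n\,W_n\cdots W_1,$$

and its height is one more than the largest height of the $W_i$. The *arity* of a folded word is the largest $n$ used in building it.

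**Lemma 3 (Folding lemma).** *Let $F$ be a folded word of height at most $H$ and arity at most $a$, where $a\ge1$. Put $\kappa_j=100^{j+1}$ and $\Delta=(400a\kappa_H)^2$. Suppose a schedule contains $H+2$ disjoint occurrences of $F$ whose drops sum to at most $\omega$. Suppose the gap between any two consecutive occurrences has drop at least $\Delta\omega$. Then the last occurrence has displacement at most $\sqrt{2\kappa_H\omega}$.*

The displacement bound depends on the height of $F$ but not on its length.

### 3.2 The Schedule

Set $m=2^{\lceil\sqrt{\log M}\rceil}$ and $h=\lceil\log_mM\rceil$, so $h=O(\sqrt{\log M})$. We organize the parties by a standard hierarchy of nets. The proof of the next lemma is in Appendix A.

**Lemma 4.** *One can compute in polynomial time a rooted tree with $M$ leaves, depth at most $2h$, and at most $m$ children per node, together with a vertex of $G$ for each node, called its site. Every party is the site of a leaf. If $\rho_e$ is the distance in $G$ between the sites at the ends of the tree edge $e$, then*

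$$\sum_e(\rho_e+1)^2\le2hm^2\tau(G).$$

To each node we assign a folded word that is a walk from its site back to its site. A leaf gets its single letter.

Consider an internal node and one of its children, whose word is $W'$. Let $\pi=u_0\cdots u_\rho$ be a shortest path from the node's site to the child's site. Define the round trip $R$ and the *excursion* $X$ by

$$R=[u_0,\dots,u_\rho],\qquad X=[\underbrace{R,\dots,R}_{\rho},\,u_0,\dots,u_\rho,\,W'].$$

If the children have excursions $X_1,\dots,X_n$, the node gets the word $[X_1,\dots,X_n]$.

Let $W$ be the word of the root. The schedule is $WWW\cdots$, and each copy of $W$ is a *period*. The word $W$ has height at most $H=4h+1$ and arity at most $a=\max\{m,\,2\operatorname{diam}(G)+2\}$. Since $|X|\le4(\rho+1)^2+2|W'|$, its length satisfies

$$L:=|W|\le4^{2h}\Big(M+2\sum_e(\rho_e+1)^2\Big)\le 2^{O(\sqrt{\log M})}\,\tau(G). \tag{4}$$

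### 3.3 Proof of Theorem 1

Take $\kappa_H$ and $\Delta$ from Lemma 3, and set

$$N=6(H+2)^2\Delta\lceil\log L\rceil,\qquad K=4\kappa_H(H+2)\big(2h(m+4)+1\big)^2.$$

Consider $N$ consecutive periods with total drop $\delta$. We claim that the error $E$ at their end satisfies

$$E^2\le K\delta/N. \tag{5}$$

**Choosing the periods.** If some period has drop at most $2\delta/(NL)$, then Lemma 1 gives $E^2\le2\delta/N$, and we are done. Otherwise, at least $N/2$ periods have drop in $(2\delta/(NL),\,2\delta/N]$. By pigeonhole, there is $e\le2\delta/N$ such that at least $3(H+2)^2\Delta$ periods have drop in $(e/2,e]$.

Select $H+2$ of these, leaving at least $2(H+2)\Delta$ of them between consecutive selections. Put $\omega=(H+2)e$. The selected periods have total drop at most $\omega$, and each gap has drop at least $\Delta\omega$.

Call a contiguous subword of $W$ *admissible* if it is a folded word of height at most $H$ and arity at most $a$. Lemma 3 applies to its copies in the selected periods. So in the last selected period, every admissible subword has displacement at most $\sigma:=\sqrt{2\kappa_H\omega}$.

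**Reaching a party.** Fix a party $k$, and follow the tree from the root to its leaf within that period. Between the start of a node's word and the first start of a child's word, the schedule executes at most $m-1$ complete excursions and then $R^\rho\pi$. The excursions are admissible.

Let $R'=[u_\rho,\dots,u_0]$. For each $0\le j\le\rho$,

$$R^\rho\pi=R^j\,\pi\,(R')^{\rho-j}.$$

These factorizations exhibit $\rho+1$ disjoint copies of $\pi$. One of them has drop at most $\omega/(\rho+1)$, and hence displacement at most $\sqrt\omega\le\sigma$. Fix that $j$.

A positive even power of $R$ has the form $[R,\dots,R]$. So $R^j$ consists of at most two admissible subwords, and the same holds for $(R')^{\rho-j}$. Each tree edge therefore costs displacement at most $(m+4)\sigma$, and the final letter costs at most $\sigma$. Lemma 1 gives $E\le(2h(m+4)+1)\sigma$, which implies (5).

**Iterating.** Apply Lemma 2 with $\beta=K/N$ to the errors at multiples of $NL$. Once $\lfloor D/(NL)\rfloor\ge2\lceil\log N\rceil$, we obtain $E_D\le8KL/D$. Finally, $K=2^{O(\sqrt{\log M})}$ and $N\le2^{O(\sqrt{\log M})}\operatorname{diam}(G)^2$. Together with (4), this proves the theorem. ∎

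### 3.4 Proof of Lemma 3

The case $\omega=0$ is trivial. Otherwise, scale the label so that $\omega=1$. We do not use normalization in this subsection.

Call the occurrences of $F$ *runs*, numbered $0,\dots,H+1$ in time order. We regard both endpoints of a run as belonging to it. For times $t,u$ in the same run, set $g(t,u)=1$. For times in different runs, let $g(t,u)$ be the drop from the start of the earlier run to the end of the later one. In both cases, $|E_t-E_u|\le g(t,u)$. For different runs we also have

$$g(t,u)\ge\Delta,\qquad |E_t-E_u|\ge g(t,u)-1\ge g(t,u)/2. \tag{6}$$

The construction of $F$ gives a parse tree, whose nodes we keep distinct even if they spell the same word. The *calls* of the root are the runs. Each call of a node $B=[B_1,\dots,B_n]$ splits into two calls of each child. Let $\omega_B$ be the total drop of all calls of $B$. Then $\omega_B=\sum_i\omega_{B_i}\le1$.

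A single agent multiplies the incoming prediction by a scalar and adds a vector from its own feature span. That vector is orthogonal to the residual at every time the same party speaks. We will show that a whole call has this property approximately.

**Definition 2.** A call $(s,t]$ of $B$, with a real *multiplier* $\alpha$, is *$\kappa$-accurate at time $u$* if

$$|J(t,u)-\alpha J(s,u)|\le\kappa\,\omega_B\sqrt{g(t,u)}.$$

Since $J(s,s)=0$, accuracy at $s$ and (2) give

$$\|f_t-f_s\|^2\le2J(t,s)\le2\kappa\omega_B. \tag{7}$$

Lemma 3 thus follows by applying the next lemma to the root in run $H+1$.

**Lemma 5.** *Let $B$ have height at most $j$, where $j\le H$. Each call of $B$ in a run numbered above $j$ has a multiplier that makes it $\kappa_j$-accurate at both endpoints of every call of $B$ in those runs.*

To prove it, we first show that an earlier run forces a multiplier to be close to $1$.

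**Lemma 6.** *Let $\kappa\ge1$. If a call $(s,t]$ of $B$ with multiplier $\alpha$ is $\kappa$-accurate at $s$ and at a time $u$ in an earlier run, then*

$$|\alpha-1|\le10\kappa\sqrt{\omega_B/g(t,u)}.$$

*Proof.* Write $g=g(t,u)$ and $\xi=\|f_s-f_u\|$. By (3), (7), and accuracy at $u$,

$$|\alpha-1|\,|J(s,u)|\le2\kappa\omega_B\sqrt g+\xi\sqrt{2\kappa\omega_B}.$$

Since $u$ is in an earlier run, (2) and (6) give

$$J(s,u)\ge\xi^2/2+g/4\ge\max\{g/4,\ \xi\sqrt{g/2}\}.$$

Dividing yields $|\alpha-1|\le(8\kappa\omega_B+2\sqrt{\kappa\omega_B})/\sqrt g$. Now use $\omega_B\le1\le\kappa$. ∎

*Proof of Lemma 5.* We induct on $j$. The claim for a node only weakens as $j$ grows, so leaves need to be treated only for $j=0$.

**Leaves.** Let $B$ be a leaf with letter $k$, and let $(t-1,t]$ be a call in a run numbered above $0$. Write $f_t=\alpha f_{t-1}+v$ with $v\in V_k$. For every time $w$,

$$J(t,w)-\alpha J(t-1,w)=\langle v,r_w\rangle.$$

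This is zero when $w$ ends any call of $B$, including those in run $0$. At $w=t-1$ it equals $E_{t-1}-E_t\le\omega_B$. So Lemma 6 gives $|\alpha-1|\le10\sqrt{\omega_B/\Delta}\le\sqrt{\omega_B}$.

It remains to treat the start of a call $(u-1,u]$. Put $g=g(t,u)$ and $\xi=\|f_{t-1}-f_u\|$. We claim that

$$|\alpha-1|\,\xi\le8\sqrt{\omega_Bg}. \tag{8}$$

This is immediate if $\xi^2\le2g$. Otherwise $\xi\ge1$, and (2) gives $J(t-1,u)\ge\xi^2/4$. Since $J(t,u)=\alpha J(t-1,u)$, identity (3) gives

$$|\alpha-1|\,\xi^2/4\le\omega_B+\xi\sqrt{\omega_B}\le2\xi\sqrt{\omega_B},$$

which proves (8).

Now $\langle v,r_{u-1}\rangle=\langle v,f_u-f_{u-1}\rangle$ and $v=(f_t-f_{t-1})-(\alpha-1)f_{t-1}$. Also $\langle f_u,f_u-f_{u-1}\rangle=E_{u-1}-E_u\le\omega_B$. Hence

$$|\langle v,r_{u-1}\rangle|\le\omega_B+|\alpha-1|\big(\xi\sqrt{\omega_B}+\omega_B\big)\le10\,\omega_B\sqrt g.$$

This proves the base case.

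**Strands and weights.** Let $B=[B_1,\dots,B_n]$ have height at most $j+1\le H$, and put $\kappa=\kappa_j$. Consider a call $(s,t]$ of $B$ in a run numbered above $j+1$. It has two *strands*, each a sequence of times $p_0,\dots,p_n$.

- In the forward strand, $p_0=s$ and $p_i$ ends the first call of $B_i$.
- In the backward strand, $p_0=t$ and $p_i$ starts the second call of $B_i$.

In both strands, $p_n$ is the midpoint of the call. The times $p_{i-1},p_i$ are the endpoints of a call of $B_i$, which has a multiplier $\alpha_i$ by induction.

Take any earlier run numbered above $j$. Run $j+1$ is always available. Let $g'\ge\Delta$ be the value of $g$ between that run and ours. By Lemma 6 and Cauchy–Schwarz,

$$\sum_i|\alpha_i-1|\le10\kappa\sqrt{a\omega_B/g'}\le1/40.$$

Give $p_i$ a weight $b_i$ as follows. Set $b_n=1$. For each $i$, let the weight of the earlier of $p_{i-1},p_i$ be $\alpha_i$ times the weight of the later. By the last display, all weights lie in $[1/2,2]$, and

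$$\nu:=\sum_i|b_i-b_{i-1}|\le20\kappa\sqrt{a\omega_B/g'}\le1/20. \tag{9}$$

If $u$ is an endpoint of a call of $B_i$ in a run numbered above $j$, the induction hypothesis gives

$$|b_iJ(p_i,u)-b_{i-1}J(p_{i-1},u)|\le2\kappa\,\omega_{B_i}\sqrt{g(t,u)}. \tag{10}$$

**Comparing two strands.** Let $p$ be either strand of our call. Let $p'$ be a strand of any call of $B$ in a run numbered above $j+1$, with weights $b'_i$ and variation $\nu'$. Put $g=g(t,p'_0)$.

If the two runs differ, apply (9) with $g'=g$ to the later strand, and with $g'\ge\Delta$ to the earlier one. If the runs coincide, then $g=1$, and we use $g'\ge\Delta$ for both. In either case,

$$\nu\nu'g\le400\kappa^2a\,\omega_B\sqrt{g/\Delta}\le\kappa\omega_B\sqrt g. \tag{11}$$

Set $\Phi_i=b_ib'_iJ(p_i,p'_i)$. The second identity in (2) gives

$$\begin{aligned}
\Phi_i-\Phi_{i-1}={}&b'_i\big[b_iJ(p_i,p'_i)-b_{i-1}J(p_{i-1},p'_i)\big]\\
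&+b_{i-1}\big[b'_iJ(p'_i,p_{i-1})-b'_{i-1}J(p'_{i-1},p_{i-1})\big]\\
&+b_{i-1}b'_{i-1}\big(E_{p'_i}-E_{p'_{i-1}}\big)\\
&+b_{i-1}(b'_i-b'_{i-1})\big(E_{p'_i}-E_{p_{i-1}}\big).
\end{aligned}$$

Sum over $i$. By (10), applied to each strand, the first two lines contribute at most $8\kappa\omega_B\sqrt g$ in absolute value. The third contributes at most $4\omega_B$.

For the fourth line, put $\Gamma=E_{p'_n}-E_{p_n}$. We have

$$|\Gamma|\le g,\qquad |E_{p'_i}-E_{p_{i-1}}-\Gamma|\le2\omega_B,\qquad |b_{i-1}-1|\le\nu.$$

So its sum differs from $(1-b'_0)\Gamma$ by at most $\nu\nu'g+4\nu'\omega_B$. Using (9), (11), and $\kappa\ge100$, we conclude that

$$\Big|\,b_0b'_0J(p_0,p'_0)-\big[J(p_n,p'_n)-(1-b'_0)\Gamma\big]\Big|\le10\kappa\omega_B\sqrt g. \tag{12}$$

**Cancellation.** The bracket in (12) depends on $p$ only through the midpoint $p_n$. It is therefore the same for the forward and backward strands. Write $b^{\rm f}$ and $b^{\rm b}$ for their weights at index $0$. Subtracting the two instances of (12) gives

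$$b'_0\,\big|b^{\rm b}J(t,p'_0)-b^{\rm f}J(s,p'_0)\big|\le20\kappa\omega_B\sqrt g.$$

Take $\alpha=b^{\rm f}/b^{\rm b}$, which does not depend on $p'$. Since $b'_0b^{\rm b}\ge1/4$, the call is $80\kappa$-accurate at $p'_0$. Every required endpoint is $p'_0$ for some strand, and $80\kappa\le\kappa_{j+1}$. This completes the induction, and with it the proof of Lemma 3. ∎

## 4 Lower Bounds

Both lower bounds use one family of instances. It turns any function on the parties that changes slowly along the schedule into a hard distribution.

### 4.1 A Slow Instance

**Lemma 7.** *Let $\phi$ map a subset of the parties to $[1,2]$, taking the value $1$, the value $2$, and some value in $[4/3,3/2]$. Delete the other parties from $i_1\cdots i_D$. Suppose the squared increments of $\phi$ along the remaining word sum to at most $Q$, where $Q\ge1$. Then some normalized centered Gaussian instance, with one feature per party and $Y=f^\star$, has $E_D\ge c/Q$ for an absolute constant $c>0$.*

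*Proof.* Let $Y,Z_1,Z_2$ be independent standard Gaussians, and set $\varepsilon=(3200Q)^{-1/2}$. A party $k$ in the domain of $\phi$ gets the feature

$$x_k=Y+\phi(k)Z_1+\varepsilon\phi(k)^2Z_2.$$

Every other party gets a fresh independent standard Gaussian, and so never changes the prediction.

All second moments are at most $6$. Lagrange extrapolation to $0$ from the three given values of $\phi$ writes $Y$ as a combination of three features, with coefficients at most $8$, $9$, and $3$ in absolute value. Normalizing therefore changes the error by only a constant factor.

Identify $\operatorname{span}\{Z_1,Z_2\}$ with the plane. Each relevant feature is $Y+p$ for a point $p=(\phi,\varepsilon\phi^2)$. Suppose the incoming prediction is a nonzero multiple of $Y+q$. Let $q'$ be the point nearest the origin in the affine span of $q$ and $p$. Both $Y$ and $Y+q'$ are orthogonal to $p-q$. So the new prediction is $(Y+q')/(1+\|q'\|^2)$, with error $\|q'\|^2/(1+\|q'\|^2)$.

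Until two distinct points have been seen, the error is at least $1/2$. The line through the first two distinct points has slope at most $4\varepsilon$ and vertical intercept in $[-4\varepsilon,-\varepsilon]$. At that time, then, $\varepsilon^2/2\le\|q\|^2\le16\varepsilon^2$. Afterwards $\|q\|$ does not increase.

Consider a later step, from a point $p$ with value $\phi$ to a point $p'$ with value $\phi'$. The current $q$ is the point nearest the origin on the line $\ell$ through $q$ and $p$. The first coordinate of $p-q$ is at least $1/2$, and the second is at most $8\varepsilon$ in absolute value. So $\ell$ has slope at most $16\varepsilon$ in absolute value, and

$$\operatorname{dist}(p',\ell)\le20\varepsilon|\phi'-\phi|.$$

Let $\theta$ be the angle between $\ell$ and the line through $q$ and $p'$. Since $\|p'-q\|\ge1/2$, we have $|\sin\theta|\le40\varepsilon|\phi'-\phi|$. The step multiplies $\|q\|^2$ by $1-\sin^2\theta$.

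The product of all these factors is at least $1-1600\varepsilon^2Q=1/2$. Thus $\|q\|^2\ge\varepsilon^2/4$ at the end, and the error is at least $\varepsilon^2/5$. ∎

### 4.2 Proof of Theorem 2

Let $U$ attain $\tau=\tau(G)$, and put $r=\operatorname{sep}(U)$.

Suppose first that $r\ge3$, and let $\rho=\lceil r/2\rceil$. The balls $\{v:\operatorname{dist}(u,v)<\rho\}$ for $u\in U$ are disjoint. So for some $u\in U$, the first $D$ letters visit its ball at most $D/|U|$ times. Set

$$\phi(v)=1+\min\{\operatorname{dist}(u,v)/\rho,\ 1\}.$$

This takes the values $1$, $2$, and $1+\lfloor\rho/2\rfloor/\rho\in[4/3,3/2]$. A step changes $\phi$ by at most $1/\rho$, and only if one of its ends is in the ball. The squared increments therefore sum to at most $2D/(|U|\rho^2)\le8D/\tau$.

If $r\le2$, then $\tau\le4M$. Give the two least visited parties the values $1$ and $3/2$, and give all others the value $2$. The squared increments sum to at most $4D/M\le16D/\tau$.

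In both cases, apply Lemma 7 with $Q=\max\{1,16D/\tau\}$. ∎

### 4.3 Proof of Theorem 4

We show that every short schedule, restricted to a suitable set of parties, is a walk on a ring.

Let $P=\lceil\frac16\log\log d\rceil$ and $n=8P$. At least $d/2$ parties occur at most $2P$ times among the first $D$ letters. Color each pair $i<j$ of them by the word restricted to $\{i,j\}$, writing $0$ for $i$ and $1$ for $j$. There are at most $\chi=2^{4P+1}$ colors.

By the standard multicolor Ramsey bound [ES35], any $\chi^{\chi n}$ vertices contain $n$ whose pairs all have the same color. Since $\chi n\log\chi=(\log d)^{2/3+o(1)}$, such a set exists for large $d$. Rename its members $1,\dots,n$ in order, and delete all other letters.

These parties occur equally often. Let $t(i,\alpha)$ be the time of the $\alpha$-th occurrence of $i$. For $i\ne j$, the order of $t(i,\alpha)$ and $t(j,\beta)$ depends only on $\alpha$, $\beta$, and whether $i<j$.

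Suppose $t(i,\alpha)$ is immediately followed by $t(j,\beta)$, with $j\ge i+2$. Then $t(i',\alpha)<t(j',\beta)$ for all $i'<j'$. Nothing lies between the two occurrences, so

$$t(i+1,\alpha)<t(i,\alpha),\qquad t(j-1,\beta)>t(j,\beta).$$

Hence both $t(\cdot,\alpha)$ and $t(\cdot,\beta)$ are decreasing. If $i>1$, then $t(i-1,\alpha)$ would lie between the two occurrences. If $j<n$, then $t(j+1,\beta)$ would. Thus $(i,j)=(1,n)$. The case $i\ge j+2$ is symmetric.

The restricted word is therefore a walk on the $n$-cycle, of length at most $2Pn$. Set $\phi(j)=1+2\min\{j,n-j\}/n$. This takes the values $1$, $3/2$, and $2$, and its squared increments sum to at most $2Pn\cdot4/n^2=1$. Lemma 7 with $Q=1$ finishes the proof. ∎

## 5 The Exact Rate at Large Depth

We now prove Theorem 3. The greedy rule of [BHH+26b] picks the feature most correlated with the residual, and a random letter makes that choice with probability at least $1/d$. We need one word that does nearly as well on all instances at once. Over a period with small drop, the protocol is close to a linear recursion with $O(d^2)$ parameters, and this allows a union bound.

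### 5.1 The Word

Let $T=\lceil C_0d^3\log d\rceil$ for a large constant $C_0$, and let $\eta=T^{-2}$. A *model* consists of vectors $b_1,\dots,b_d$ from a fixed $\eta$-net of the unit sphere in $\mathbb R^d$, and a point $\gamma_0$ from a fixed $\eta$-grid of $[-1,1]^d$. The net and grid can be chosen so that there are at most $(3/\eta)^{d^2+d}$ models. Along a word, a model evolves by

$$\gamma_t(j)=\gamma_{t-1}(j)-\gamma_{t-1}(i_t)\langle b_{i_t},b_j\rangle. \tag{13}$$

Step $t$ is a *hit* if $i_t$ is the first index maximizing $|\gamma_{t-1}(\cdot)|$.

For a fixed model and a uniformly random word of length $T$, the number of hits is binomial with mean $T/d$. It is below $T/(2d)$ with probability at most $\exp(-T/(8d))$. By a union bound, some word contains every letter and has at least $T/(2d)$ hits in every model. Our schedule repeats this word.

Over at most $T$ steps, recursion (13) increases the sup norm by a factor of at most $T+1$. Indeed, its solution from any vector $\zeta$ has coordinates $\zeta(j)+\langle v_t,b_j\rangle$, where $v_0=0$ and

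$$v_t=(I-b_{i_t}b_{i_t}^\top)v_{t-1}-\zeta(i_t)b_{i_t}.$$

Hence $\|v_t\|\le t\|\zeta\|_\infty$.

### 5.2 One Period

Consider a period $(s,s+T]$ after the first. Let $e$ be its drop, and put $\Gamma=E_T-E_s$. Call the period *good* if $0<e\le\Gamma/T^5$.

**Lemma 8.** *On a normalized instance, every good period has $E_{s+T}^2=O(de/T)$.*

*Proof.* We may replace any zero feature by independent noise. Put $\sigma=\sqrt{Te}\le\eta\sqrt\Gamma$. Throughout the period, $\|f_t-f_s\|\le\sigma$ and $\|f_t\|^2=E_0-E_t\ge\Gamma$.

Let party $k$ speak at time $u$ in the first period and at time $t$ in this one. Then $f_t-f_u$ is nonzero and orthogonal to $x_k$. By (2),

$$\langle f_t,f_t-f_u\rangle=J(t,u)\ge\|f_t-f_u\|\sqrt\Gamma.$$

So $f_t$ is at distance at least $\sqrt\Gamma$ from the line spanned by $x_k$, and $f_s$ is at distance at least $\sqrt\Gamma/2$.

Let $y_k(t)$ be the component of $x_k$ orthogonal to $f_t$. By the last paragraph, $y_k(s)\ne0$. Rescale the features so that $\|y_k(s)\|=1$. This changes no prediction and only enlarges the features, so the coefficient $\ell_1$ norm stays at most $1$.

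Write $x_k=y_k(s)+c_kf_s$. The distance bound gives $|c_k|\le2/\sqrt\Gamma$. Since $y_k(t)$ is the component of $y_k(s)+c_k(f_s-f_t)$ orthogonal to $f_t$,

$$\|y_k(t)-y_k(s)\|\le\sigma/\|f_t\|+|c_k|\sigma\le3\eta.$$

Put $z_t(j)=\langle r_t,x_j\rangle$. With $k=i_t$ and $y_j=y_j(t-1)$, the least-squares update gives

$$z_t(j)=z_{t-1}(j)-z_{t-1}(k)\frac{\langle y_k,y_j\rangle}{\|y_k\|^2},\qquad E_{t-1}-E_t=\frac{z_{t-1}(k)^2}{\|y_k\|^2}.$$

Thus $\sum_t|z_{t-1}(i_t)|\le2\sigma$ over the period. Each coordinate vanishes when its party speaks, so $\|z_s\|_\infty\le4\sigma$.

Embed the vectors $y_k(s)$ isometrically in $\mathbb R^d$, and choose a model within $\eta$ of them and of $z_s/(4\sigma)$. The coefficients in the last display differ from those in (13) by $O(\eta)$. The difference $z_t-4\sigma\gamma_{t-s}$ therefore follows (13), up to initial and added errors of total sup norm $O(\eta\sigma)$. Its sup norm stays at most $O(T\eta\sigma)=O(\sqrt{e/T})$.

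Among the hits of this model, some step $t$ has drop at most $2de/T$. At that step,

$$E_{s+T}\le\langle f^\star,r_{t-1}\rangle\le\|z_{t-1}\|_\infty\le|z_{t-1}(i_t)|+O\big(\sqrt{e/T}\big)=O\big(\sqrt{de/T}\big).\qquad∎$$

*Proof of Theorem 3.* We may assume $E_D\ge1/D$. By Lemma 1, every complete period up to time $D$ then has drop at least $1/(TD^2)$. So from the third period on, $\Gamma$ lies in $[1/(TD^2),1]$.

A period that is not good multiplies $\Gamma$ by at least $1+T^{-5}$. There are thus $O(T^5\log D)$ such periods. For $D\ge Cd^{19}$ with $C$ large, at least $D/(2T)$ periods are good. Apply Lemma 2 with $\beta=\Theta(d/T)$ to the errors at their ends. This gives $E_D=O(d/D)$. ∎

## 6 Classification Results

In the protocol of [BHH+26c], agents minimize binary cross-entropy and pass logits. We use the Gaussian transfer theorem of [BHH+26a], which states the following. Let $x$ be centered and jointly Gaussian, let $\Pr(Y=1\mid x)=1/(1+\exp(-w^\top x))$, and assume $\operatorname{Var}(w^\top x)\le B$. Let $E_t$ be the excess error of agent $t$ when the same network runs least squares on the label $w^\top x$. Then that agent's excess cross-entropy lies between $c_BE_t$ and $E_t/8$, where $c_B>0$ depends only on $B$.

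**Corollary 2.** *Theorems 1–4 and Corollary 1 hold for excess cross-entropy over such Gaussian logistic instances with $\mathbb E[x_\ell^2]\le1$ and $\|w\|_1\le1$.*

*Proof.* These instances satisfy the variance bound with $B=1$. The upper bounds transfer directly. The instances of Lemma 7 are Gaussian with $Y=f^\star$, so we may use their labels as logits to transfer the lower bounds. ∎

## A Omitted Proofs

*Proof of Lemma 2.* If $\epsilon_n>\beta$, then $\epsilon_{n-1}\ge2\epsilon_n$. Hence $\epsilon_{n_0}\le\beta$ for $n_0=\max\{0,\lceil\log(1/\beta)\rceil\}$.

We show by induction that $\epsilon_{n_0+j}\le2\beta/j$ for $j\ge1$. The case $j=1$ is clear. If the bound failed at some $j\ge2$, then

$$\epsilon_{n_0+j-1}>\frac{2\beta}{j}+\frac{4\beta}{j^2}\ge\frac{2\beta}{j-1},$$

contradicting the induction hypothesis. Finally, take $j=n-n_0\ge n/2$. ∎

*Proof of Lemma 4.* Let $U_0$ be the set of all vertices. For $1\le j\le h$, greedily choose a maximal subset $U_j\subseteq U_{j-1}$ with pairwise distances at least $m^j$. Since $m^h\ge M$, the set $U_h$ has one element.

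Form a tree whose nodes are the pairs $(j,v)$ with $v\in U_j$, where $(j,v)$ has site $v$. The parent of $(j-1,u)$ is $(j,v)$ for a nearest vertex $v\in U_j$. By maximality, $\operatorname{dist}(u,v)+1\le m^j$.

Next we reduce the number of children. Consider a node with $n$ leaves below it, whose children have $n_1,n_2,\dots$ leaves. If it has one child, the two have the same site and we merge them. Otherwise, the integers $\ell_i=\lceil\log_m(n/n_i)\rceil$ satisfy $\sum_im^{-\ell_i}\le1$. By Kraft's inequality, we can place child $i$ at depth $\ell_i$ in a tree with at most $m$ children per node and no other leaves. The new nodes inherit the parent's site.

Along a path from the root to a leaf, the logarithms telescope. The final depth is therefore at most $\log_mM+h\le2h$, and there are at most $2hM$ edges. The edges with $\rho_e=0$ contribute at most $2hM\le2h\tau(G)$ to the sum.

Every other edge enters a node $(j-1,u)$ with $u\notin U_j$. If such an edge exists, then $|U_{j-1}|\ge2$, and so $|U_{j-1}|\,m^{2(j-1)}\le\tau(G)$. These edges contribute at most $m^2\tau(G)$ for each $j$. The total is at most $hm^2\tau(G)+2h\tau(G)\le2hm^2\tau(G)$. ∎
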